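\documentclass[10pt,twocolumn]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Which Networks Reveal a Rumor's Source? A Starlike Dichotomy for Infinite Bounded-Degree Graphs with Known Heterogeneous Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a regular tree of degree at least three, one snapshot locates the source of a rumor to within a bounded distance, however long the rumor has been spreading. On a line it does not. What separates the two behaviors in graphs with cycles and unequal spreading rates? We study the susceptible-infected model on an arbitrary infinite connected graph of bounded degree, with known edge rates that are bounded above and below. Call the graph \emph{everywhere starlike} if, around every node and at every large scale, it has three arms that can be joined only through a small hub or by a long detour. On such a graph, for all rates, we estimate both the source and the elapsed time $T$, with errors whose tails are exponentially small uniformly in $T$. On every other graph, there is an assignment of two rates for which, along a sequence of times, every estimator has worst-case error at least of order $\sqrt{T}$, even if it knows $T$. Thus an error of $o(\sqrt{T})$ for all rates already implies a bounded error for all rates. The same dichotomy holds for unit rates when bounded subdivisions of the edges take the place of unequal rates. On everywhere starlike Cayley graphs with unit rates, the maximum likelihood estimator also has bounded error.
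\end{abstract}

\section{Introduction}

A rumor or a computer virus is usually noticed only after it has traveled far. An investigator then sees which nodes have been reached and must work back to the first one. Every transmission adds randomness, so one might expect the evidence about the origin to fade as the outbreak ages. Whether it does depends on the network. This paper determines which infinite bounded-degree networks preserve that evidence under every bounded pattern of known spreading rates.

\subsection{Source Detection Problem}

Shah and Zaman \cite{SZ11} formulated source detection in the susceptible-infected (SI) model as maximum likelihood (ML) estimation. They showed that the detection probability tends to zero on a line and stays positive on regular trees of degree at least three. They also obtained positive results for certain geometric and random trees \cite{SZ11,SZ16}. Spencer and Srikant \cite{SS16} studied ML estimation on star networks. Khim and Loh \cite{KL17} constructed confidence sets of bounded size on regular trees. They observed that the rumor center fails as soon as two regular trees of different degrees are joined by an edge, and they posed general trees and graphs as the main open direction. For arbitrary graphs, Dawkins, Li and Xu \cite{DLX21} obtained valid confidence sets by comparing the snapshot with simulated outbreaks, without a bound on the size of the sets. The analogous question for the trace of a random walk is studied in \cite{GKP26}.

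Our starting point is the work of Yu and Tan \cite{YT24}, who brought the observed time and the boundary of the rumor graph into the likelihood. Their method replaces a general graph by a starlike tree, with one independent arm from the candidate source to each leaf of a breadth-first tree. The resulting likelihood is exact at the center of a starlike tree and is evaluated by simulation on other graphs. They also propose letting the speed of spreading vary from edge to edge. Two questions follow. How starlike must a network be for the source to be recoverable? And does one need to know the time?

\subsection{Geometry of First-Passage Percolation}

The SI model is first-passage percolation with exponential delays \cite{Kes86}, and we borrow several ideas from that subject. Benjamini and Tessera \cite{BT17} used the high cost of detours around a Morse geodesic to confine fastest paths; see also \cite{JQ25}. Candellero and Stauffer \cite{CS21} used embedded trees to study competing infections on hyperbolic graphs, and Basu and Mj \cite{BM22} proved that passage times on hyperbolic groups have linear variance. Averaging passage times to reduce the influence of single edges goes back to Benjamini, Kalai and Schramm \cite{BKS03}. Fast highways were used to shape an infection by H\"aggstr\"om and Meester \cite{HM95}. Our geometric condition is a uniform, three-armed version of superlinear divergence from geometric group theory \cite{DMS10}. We assume no hyperbolicity, Morse geodesics or symmetry.

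\subsection{Our Approach and Main Contributions}

The passage time along one arm of length $r$ can fluctuate by $\sqrt{r}$, so a single star with boundedly many arms is too noisy. We therefore use a tree of stars of growing radii. The average passage time to its leaves has small fluctuations, because few of the fastest paths share any one edge. Conversely, where a node has fewer than three arms, we choose rates that send the rumor through at most two lanes, whose noise hides the source. For infinite connected graphs of bounded degree, with known rates bounded above and below, our contributions are the following.

\begin{itemize}
\item We show that the source can be located with bounded error, for all rates and uniformly over sources and times, if and only if the graph is everywhere starlike.
\item On these graphs we give an explicit estimator with exponential error tails. It does not use the observed time $T$, and it recovers $T$ up to a bounded error.
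\item On all other graphs, some assignment of two rates forces a worst-case error of order $\sqrt{T}$ along a sequence of times. The line shows that this order cannot be raised.
\item We transfer the dichotomy to unit rates on bounded subdivisions. For everywhere starlike Cayley graphs with unit rates, we also bound the error of the ML estimator.
\end{itemize}

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:main} states the dichotomy and its consequences. Section~\ref{sec:detector} constructs the estimator, and Section~\ref{sec:loss} describes the obstruction. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss the scope of the results and conclude. The proofs are in the Appendix.

\section{System Model}\label{sec:model}

\subsection{Rumor Spreading Model}

Throughout, $G$ is an infinite connected undirected graph with degrees at most $\Delta$. We write $d(u,v)$ for the number of hops between $u$ and $v$, and $B(v,r)=\{u:d(u,v)\le r\}$, so that $|B(v,r)|\le\Delta^{r+1}$. A walk may repeat nodes and a path may not. The length of either is its number of edges.

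Each edge $e$ has an independent exponential delay $\tau_e$ of rate $\lambda_e\in[1/\Lambda,1]$, where $\Lambda\ge1$ is fixed. Any rates bounded above and below take this form after a change of the time unit. The case $\Lambda=1$ is the model of \cite{SZ11,YT24}. The delay of a path is the sum of its edge delays. We write $\tau(u,x)$ for the smallest delay of a path from $u$ to $x$, and $\tau(A,x)=\min_{u\in A}\tau(u,x)$ for a finite set $A$. Almost surely these minima are attained by unique paths. We call these \emph{fastest} paths, and reserve \emph{shortest} for hop counts.

The rumor starts at a node $v^\star$ at time $0$. The rumor graph $G_N$ at time $T>0$ is induced by the $N$ nodes $x$ with $\tau(v^\star,x)\le T$. Its diameter $\diam G_N$ is measured with the distance $d$ of $G$.

\subsection{Rumor Source Estimator}

An estimator $\hat v$ is a possibly randomized function of $G_N$. It may use $G$ and the rates, and we always specify whether it may use $T$. Its error is $d(\hat v,v^\star)$. Let $P(G_N|v,T)$ be the probability of observing $G_N$ at time $T$ when the source is $v$. The ML estimator of \cite{YT24} is
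\begin{equation}\label{eq:ml}
\hat v_{\rm ML}\in\arg\max_{v\in V(G_N)}P(G_N|v,T),
\end{equation}
with ties broken uniformly at random.

\section{Everywhere Starlike Graphs and the Dichotomy}\label{sec:main}

\subsection{Main Result}

In a starlike tree, the only way from one arm to another is through the center. We relax this in two ways: the center becomes a small ball, and very long detours around it are allowed.

\begin{definition}\label{def:star}
Let $m,r\ge1$ be integers and let $K\ge2$. An \emph{$(m,r,K)$-star} at $v$ is a set of $m$ nodes at distance $r$ from $v$, called \emph{tips}, such that every walk of length at most $Kr$ between two different tips meets the \emph{hub} $B(v,r/K)$. The graph $G$ is \emph{everywhere starlike} if, for every $K$, there is an $r_0$ such that every node has a $(3,r,K)$-star for every $r\ge r_0$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $G$ be an infinite connected graph of bounded degree.
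\begin{itemize}
\item[(a)] Suppose that $G$ is everywhere starlike. For every $\Lambda$ there are $C,c>0$, depending only on $G$ and $\Lambda$, with the following property. For any known rates in $[1/\Lambda,1]$, Algorithm~\ref{alg:main}, which does not use $T$, returns $\hat v$ and $\hat T$ such that
\[
P\big(d(\hat v,v^\star)+|\hat T-T|>L\big)\le Ce^{-cL}
\]
for every source $v^\star$, every $T$ and every $L\ge0$.
\item[(b)] Suppose that $G$ is not everywhere starlike. Then there are an integer $\Lambda$, one assignment of rates in $\{1/\Lambda,1\}$, and times $T_j\to\infty$ with the following property. For any $L_j=o(\sqrt{T_j})$ and any estimators $\hat v_j$ that know the rates and the observed time $T_j$,
\[
\lim_{j\to\infty}\ \inf_{v^\star}P\big(d(\hat v_j,v^\star)\le L_j\big)=0 .
\]
\end{itemize}
\end{theorem}

The theorem leaves no intermediate regime. If an error of $o(\sqrt T)$ is achievable for all rates when $T$ is known, then a bounded error is achievable for all rates when $T$ is unknown. In case (a), a ball of radius $O(\log(1/\epsilon))$ around $\hat v$ contains the source with probability at least $1-\epsilon$, whatever the size of the outbreak. A uniformly random node of such a ball equals the source with probability bounded away from zero.

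The order $\sqrt T$ in (b) is best possible. The line is not everywhere starlike. On it, choose to the left of the rightmost infected node $y$ the node whose mean passage time to $y$ is closest to $T$. By Chebyshev's inequality, the error is $O(\sqrt T)$ in probability.

\subsection{Special Cases and Properties}

Every bounded-degree tree with minimum degree at least three is everywhere starlike, however irregular it is. A tree with arbitrarily long paths of degree-two nodes is not. Neither is the grid $\mathbb Z^k$ for $k\ge2$, nor the product of a regular tree with a line. In these product graphs, any two nodes at distance $r$ from $v$ are joined by a walk of length at most $8r$ that comes no closer to $v$. So exponential growth does not suffice. For symmetric graphs, two arms are essentially enough.

\begin{proposition}\label{prop:trans}
A vertex-transitive graph $G$ is everywhere starlike if and only if it is not contained in a bounded neighborhood of a bi-infinite shortest path and, for every $K$, it has $(2,r,K)$-stars for all large $r$.
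\end{proposition}

The second condition is a form of superlinear divergence. It holds whenever $G$ contains a bi-infinite Morse quasi-geodesic \cite{DMS10}. Examples include the regular tilings of the hyperbolic plane and, by \cite{Sis16}, the Cayley graphs of finitely generated acylindrically hyperbolic groups.

The next two results concern unit rates. A \emph{bounded subdivision} of $G$ replaces each edge by a path, with a common bound on the lengths of these paths.

\begin{corollary}\label{cor:unit}
If $G$ is everywhere starlike, then the conclusion of Theorem~\ref{thm:main}(a) holds on every bounded subdivision of $G$ with unit rates. Otherwise, the conclusion of Theorem~\ref{thm:main}(b) holds on some bounded subdivision of $G$ with unit rates.
\end{corollary}

\begin{corollary}\label{cor:ml}
Let $G$ be an everywhere starlike Cayley graph with unit rates. There are $C,c>0$ such that, for all $T$ and $L$, the estimator \eqref{eq:ml} satisfies $P(\hat v_{\rm ML}=v^\star)\ge c$ and $P(d(\hat v_{\rm ML},v^\star)>L)\le Ce^{-cL}$.
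\end{corollary}

\section{Rumor Source Detector for Everywhere Starlike Graphs}\label{sec:detector}

In this section $G$ is everywhere starlike.

\subsection{Arms and Delays}

Three arms at every node give as many arms as we need.

\begin{lemma}\label{lem:arms}
For all $m$ and $K$ there is an $r_0$ such that every node has an $(m,r,K)$-star for every $r\ge r_0$.
\end{lemma}

We also need a standard comparison between delays and hop counts. Set
\[
\eta=\frac1{e\Delta},\qquad a=\frac{\eta}{e\Delta^3},\qquad b=2\Lambda\ln\frac{2\Delta^2}{\eta},
\]
so that $a<1<b$.

\begin{lemma}\label{lem:regular}
For a node $u$ and an integer $\ell\ge1$, let $\mathcal E(u,\ell)$ be the event that
\begin{itemize}
\item every path of length $k\ge\ell$ that starts in $B(u,\ell)$ has delay at least $ak$, and
\item $\tau(u,y)\le b\max\{d(u,y),\ell\}$ for every node $y$.
\end{itemize}
Then $P(\mathcal E(u,\ell))\ge1-4\eta^\ell$.
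\end{lemma}

The remaining constants are fixed in the following order. Let $M=2b/a$ and $\delta=a/256$. Let $m\ge2b/\delta$ be an integer large enough for condition \eqref{eq:m} in the Appendix, which involves only $\Delta$ and $\Lambda$. Let $K$ be a power of four with
\[
K\ge\max\{16,\ 4M+2,\ 2b/\delta\}.
\]
Finally, by Lemma~\ref{lem:arms}, let $r_0\ge K$ be a power of four such that every node has an $(m+1,r,K)$-star for all $r\ge r_0$.

\subsection{Probe Trees}

Fix a candidate source $u$ and a power of four $r\ge r_0$. For $k\ge0$ put $\rho_k=4^kr$. The \emph{probe tree} of $(u,r)$ is an $m$-ary tree whose vertices are labeled by nodes of $G$, with root $u$ at level $0$. At each vertex $p$ of level $k$, take an $(m+1,\rho_k,K)$-star, and denote its hub by
\[
H(p)=B(p,\rho_k/K).
\]
The children of the root are any $m$ of its tips. For $k\ge1$, at most one tip is joined to $u$ by a walk of length at most $K\rho_k/2$ that avoids $H(p)$, since two such walks could be concatenated. The children of $p$ are $m$ tips that have no such walk. All these choices are made in advance and depend only on $G$ and the constants.

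By the triangle inequality, a vertex $p$ of level $k\ge1$ satisfies
\begin{equation}\label{eq:depth}
\rho_k/6\le d(u,p)\le\rho_k/3 .
\end{equation}
Given $R=\rho_n$ with $n\ge1$, we call the $m^n$ vertices of level $n$ the \emph{probes}. We write $\avg_x$ for the average over them, counting labels with multiplicity.

Call a path \emph{efficient} for $(u,r)$ if it starts in $B(u,r/4)$ and reaches each of its nodes $y$ within $M\max\{d(u,y),r\}$ edges. Efficient paths have to follow the probe tree.

\begin{lemma}\label{lem:hubs}
(i) Suppose that an efficient path ends at a probe, and let $p_k$ be the ancestor of this probe at level $k$, for $1\le k\le n$. Then the path meets $H(p_k)$ within its first $M\rho_k/2$ edges.

(ii) Suppose that two efficient paths start at the same node, avoid $H(u)$ and end at probes. Then these probes descend from the same child of $u$.
\end{lemma}

Now consider the average passage time from the root hub,
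\[
F_u(\tau)=\avg_x\ \tau(H(u),x).
\]
Its fluctuations are small compared with $r$, no matter how far away the probes are.

\begin{lemma}\label{lem:noise}
Let $\tau'$ be an independent copy of the delays. For all $u$, $r$ and $R$ as above,
\[
P\big(|F_u(\tau)-F_u(\tau')|>\delta r\big)\le12\eta^r .
\]
\end{lemma}

On the other hand, a source at some distance from $u$ reaches almost all the probes of $u$ late.

\begin{lemma}\label{lem:signal}
Fix $r$ and $R$, and let $A(u)=\avg_x\tau(v^\star,x)-F_u(\tau)$, where the average is over the probes of $(u,r)$. On the event $\mathcal E(v^\star,r/K)$ we have $A(v^\star)\le\delta r$, and
\[
A(u)\ge\tfrac a2\,d(u,v^\star)-\delta r\quad\text{for all }u\in B(v^\star,r/4).
\]
\end{lemma}

\subsection{Multiscale Algorithm}

The snapshot does not show the times $\tau(v^\star,x)$. However, the delays are memoryless, so we can continue the outbreak from the boundary of $G_N$ by simulation. For uninfected $x$, the simulated waiting times have the same joint law with $G_N$ as the true values $\tau(v^\star,x)-T$. The unknown $T$ is common to all candidates, so it does not affect their comparison. Algorithm~\ref{alg:main} makes this comparison at decreasing scales, and each round shrinks the search radius by a factor of four.

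\begin{algorithm}[t]
\caption{Multiscale Starlike Estimator}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE $G$, the rates, $G_N$
\STATE Let $R$ be the smallest power of four with $R\ge\max\{4r_0,\,32\diam G_N\}$.
\STATE Draw two independent copies $\tau'$, $\tau''$ of the delays.
\STATE Let $\hat v$ be a uniformly random node of $G_N$, and let $\hat T=0$.
\FOR{$r=R/4,\,R/16,\dots,r_0$}
\STATE For each $u\in V(G_N)\cap B(\hat v,r/8)$, use the probes of $(u,r)$ at level $\log_4(R/r)$ to compute
\[
Y(u)=\avg_x\ \tau''(V(G_N),x)-F_u(\tau').
\]
\STATE Replace $\hat v$ by a uniformly random minimizer of $Y$.
\STATE Replace $\hat T$ by the point of $[\hat T-4br,\hat T+4br]$ that is closest to $-Y(\hat v)$.
\ENDFOR
\RETURN $(\hat v,\hat T)$
\end{algorithmic}
\end{algorithm}

A round at scale $r$ fails with probability exponentially small in $r$. Rounds at small scales may well fail, but they can move the estimates only a little. This is the source of the exponential tail in Theorem~\ref{thm:main}(a).

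\section{Loss of the Source in All Other Graphs}\label{sec:loss}

Suppose that a node $v$ has no $(3,r,K)$-star. Then the whole sphere of radius $r$ around $v$ can be reached from two of its nodes by walks of length at most $Kr$ that avoid the hub. We slow down the hub, except for a highway from $v$ to these two nodes. A source near $v$ then influences the distant nodes only through two arrival times, each blurred by noise of order $\sqrt r$.

\begin{lemma}\label{lem:loss}
Suppose that $G$ is not everywhere starlike. There are an integer $\Lambda$ and a constant $C$ with the following property. Let $\epsilon>0$, and prescribe rates in $\{1/\Lambda,1\}$ on a finite edge set $Z$. Then there are an arbitrarily large $T$, an extension of these rates to a larger finite edge set, and a shortest path $\gamma$ of length at least $T/C$ starting at a node $v$, such that
\[
\big\|P(\cdot|s,T)-P(\cdot|v,T)\big\|_{\rm TV}\le\epsilon+\frac{C\,d(v,s)}{\sqrt T}
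\]
for all $s\in\gamma$, whatever rates in $\{1/\Lambda,1\}$ the remaining edges have. The same holds if every edge of rate $1/\Lambda$ is replaced by a path of $\Lambda$ edges of unit rate.
\end{lemma}

The freedom to prescribe finitely many rates lets us repeat the construction at larger and larger scales within one assignment. This yields Theorem~\ref{thm:main}(b).

\section{Further Discussions}\label{sec:discussion}

\subsection{Limitations of the Proposed Method}

The estimator needs the graph and the rates, also in the uninfected region around $G_N$. Its constants are very large, and we make no claim about its performance on networks of practical size. The dichotomy concerns the worst case over sources and rates, and its lower bound holds along a sequence of times. It does not decide what happens with unit rates on a particular graph that is not everywhere starlike, such as $\mathbb Z^3$.

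\subsection{Extensions to Other Graphs and Spreading Models}

For given $\Delta$ and $\Lambda$, the proof of Theorem~\ref{thm:main}(a) uses Definition~\ref{def:star} for only one large value of $K$. Its conclusion therefore holds under that weaker hypothesis. Memorylessness, in contrast, is essential to our continuation of the outbreak. For the phase-type delays suggested in \cite{YT24}, the phases of the boundary edges are hidden, and we leave open whether the same criterion applies.

\section{Conclusion}\label{sec:conclusion}

Starlike structure was used in \cite{YT24} to simplify a likelihood. We have shown that a large-scale version of it, required at every node, decides whether an infinite bounded-degree network reveals the source of a rumor under all known bounded rates. When it is present, one snapshot determines both the origin and the age of the rumor up to bounded errors. When it is absent, two rates suffice to force an error of order $\sqrt T$ at arbitrarily large times.

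\appendix

If $S_k$ is the sum of the delays of $k$ distinct edges, then
\begin{equation}\label{eq:tails}
P(S_k\le t)\le\Big(\frac{et}{k}\Big)^k,\qquad P(S_k>t)\le2^ke^{-t/(2\Lambda)} .
\end{equation}
The first bound holds because all densities are at most $1$, which gives $t^k/k!$. The second follows from $E\,e^{\tau_e/(2\Lambda)}\le2$.

\subsection{Proof of Lemma~\ref{lem:arms}}

We use the following claim here and again for Proposition~\ref{prop:trans}.

\emph{Claim.} Let $w_1,\dots,w_m\in B(v,r/(2K))$, and suppose that the balls $B_i=B(w_i,h)$ are pairwise disjoint, where $h\le r/(2K)$. Suppose that for each $i$ there is a node $y_i$ with $d(w_i,y_i)=2r$ such that every walk of length at most $(K+4)r$ from $y_i$ to any $w_j$, $j\ne i$, meets $B_i$. Then $v$ has an $(m,r,K)$-star.

Let $\sigma_j$ be a shortest path from $w_j$ to $y_j$. It avoids $B_i$ for $i\ne j$. Otherwise we could follow $\sigma_j$ from $y_j$ to a node of $B_i$, and continue inside $B_i$ to $w_i$. This walk has length at most $3r$ and avoids $B_j$, contrary to the hypothesis.

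Choose $x_i\in\sigma_i$ with $d(v,x_i)=r$. Since $B_i\subseteq B(v,r/K)$, the part of $\sigma_i$ from $y_i$ to $x_i$ avoids $B_i$. Suppose that a walk of length at most $Kr$ from $x_i$ to $x_j$, $j\neq i$, avoids $B(v,r/K)$. Extending it along $\sigma_i$ and $\sigma_j$ gives a walk from $y_i$ to $w_j$ of length at most $(K+4)r$ that avoids $B_i$, a contradiction. In particular the $x_i$ are distinct, and the claim follows.

Now let $r$ be large, and put
\[
g=\Big\lfloor\frac{r}{2K(m+1)}\Big\rfloor,\quad K'=20K(m+1),\quad h=\frac{2r}{K'},
\]
so that $h<g/2$. Let $w_0=v,w_1,\dots,w_{m+1}$ be spaced $g$ apart along a shortest path. For $1\le i\le m$, take a $(3,2r,K')$-star at $w_i$. Its hub is $B_i$. Each of $w_{i-1}$ and $w_{i+1}$ is joined to at most one tip by a walk of length at most $K'r$ that avoids $B_i$. Let $y_i$ be a tip joined in this way to neither.

A walk from $y_i$ to $w_j$, $j\ne i$, that avoids $B_i$ can be continued along the shortest path to $w_{i-1}$ or $w_{i+1}$. The continuation has at most $r$ edges and also avoids $B_i$. Since $K+5\le K'$, the hypothesis of the claim holds. The required lower bound on $r$ does not depend on $v$. \hfill$\blacksquare$

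\subsection{Proof of Lemma~\ref{lem:regular}}

This is the path-counting argument of \cite{Kes86}. Fix $k\ge\ell$. At most $\Delta^{3k}$ paths of length $k$ start in $B(u,\ell)$. By \eqref{eq:tails}, the probability that one of them has delay below $ak$ is at most $(\Delta^3ea)^k=\eta^k$. Next, fix a shortest path from $u$ to each of the at most $\Delta^{2k}$ nodes of $B(u,k)$. The probability that one of these has delay above $bk$ is at most $(2\Delta^2e^{-b/(2\Lambda)})^k=\eta^k$. Summing over $k\ge\ell$ gives at most $4\eta^\ell$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:hubs}}

(i) By \eqref{eq:depth}, $H(p_k)\subseteq B(u,\rho_k/2)$, and $r\le\rho_k/2$. So any visit to $H(p_k)$ occurs within the first $M\rho_k/2$ edges. We show that a visit exists by downward induction on $k$. The case $k=n$ is trivial.

Let $1\le k<n$, and suppose that the path visits $y\in H(p_{k+1})$. Form a walk from $u$ to $p_{k+1}$ out of three pieces: a shortest path from $u$ to the start of the efficient path, the efficient path up to $y$, and a shortest path from $y$ to $p_{k+1}$. Its length is at most
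\[
r/4+2M\rho_k+4\rho_k/K\le K\rho_k/2 .
\]
By the choice of $p_{k+1}$, this walk meets $H(p_k)$. The first piece lies in $B(u,\rho_k/16)$, which misses $H(p_k)$ by \eqref{eq:depth} and $K\ge16$. The third piece lies in $H(p_{k+1})$, which misses $H(p_k)$ because $5\rho_k/K<\rho_k$. Hence the efficient path meets $H(p_k)$.

(ii) Suppose that the probes descend from different children $p$ and $p'$. By (i), the two paths reach $H(p)$ and $H(p')$, respectively, within $2Mr$ edges. Both of these hubs miss $H(u)$. So there is a walk from $p$ to $p'$, through the common starting node, that avoids $H(u)$ and has length at most $4Mr+8r/K\le Kr$. This contradicts the definition of a star. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:noise}}

We use Talagrand's two-level concentration inequality \cite{Tal91}, in the form that Bobkov and Ledoux \cite{BL97} proved for products of measures satisfying a Poincar\'e inequality. There is a universal $c_0>0$ such that the following holds. Let $\xi$ be a finite vector of independent unit exponential variables, and let $f$ be Lipschitz with $\|\nabla f\|_2\le\alpha$ and $\|\nabla f\|_\infty\le\beta$ almost everywhere. Then
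\begin{equation}\label{eq:conc}
P\big(|f(\xi)-Ef(\xi)|\ge t\big)\le2e^{-c_0\min\{t^2/\alpha^2,\ t/\beta\}} .
\end{equation}
Put $q=(2M+1)/m$. We require $m$ to be so large that $q\le1/8$ and
\begin{equation}\label{eq:m}
c_0\min\Big\{\frac{\delta^2}{72\Lambda^2Mq},\ \frac{\delta}{2\Lambda q}\Big\}\ge\ln\frac1\eta .
\end{equation}

\emph{Loads.} Assume that $\mathcal E(u,r)$ holds, and consider the fastest paths from $H(u)$ to the probes. If one of them reaches $y$ after $k\ge r$ edges, then
\[
ak\le\tau(H(u),y)\le b\max\{d(u,y),r\}.
\]
So these paths are efficient, and their lengths are at most $M\rho_n/2$.

Let $\theta_e$ be the fraction of probes whose path uses the edge $e$. By uniqueness, all paths that use $e$ agree up to and including $e$. Thus $e$ has the same position $j(e)$ on all of them. For each $j$, the loads of the edges in position $j$ sum to at most $1$.

Each path meets $H(u)$ only in its first node. Deleting this node leaves an efficient path that avoids $H(u)$. By Lemma~\ref{lem:hubs}(ii), the probes whose paths use $e$ descend from a single child of $u$. Hence
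\begin{equation}\label{eq:sup}
\theta_e\le1/m\le q\quad\text{for all }e .
\end{equation}

Next, let $p$ be a vertex of level $i-1$. A shortest path between two children of $p$ has length at most $2\rho_{i-1}$, so it meets $H(p)$. Its length is therefore at least $2(1-1/K)\rho_{i-1}$. The hubs of the children have radius $4\rho_{i-1}/K$, so they are pairwise at distance at least $\rho_{i-1}$. Consequently, a path of length at most $M\rho_i/2=2M\rho_{i-1}$ meets at most $2M+1$ of these hubs.

Suppose that $j(e)>M\rho_k/2$ for some $k\ge1$. Then $k<n$. By Lemma~\ref{lem:hubs}(i), the common initial segment of the paths through $e$ leaves at most $2M+1$ choices for the ancestor at each level $i\le k$, given the ancestor at level $i-1$. Therefore $\theta_e\le q^k$. Summing over positions, we obtain
\begin{equation}\label{eq:energy}
\sum_e\theta_e^2\le2Mrq+\sum_{k\ge1}2Mr\,(4q)^k\le18Mqr .
\end{equation}

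\emph{Concentration.} Let $\Theta$ be the set of load vectors that can arise in this way on $\mathcal E(u,r)$. It is finite, because the path lengths are bounded. Define
\[
\tilde F(\tau)=\min_{\theta\in\Theta}\sum_e\theta_e\tau_e .
\]
Each sum is the average delay of a system of paths from $H(u)$ to the probes. Hence $\tilde F\ge F_u$ always, and $\tilde F=F_u$ almost surely on $\mathcal E(u,r)$.

Write $\tau_e=\xi_e/\lambda_e$. By \eqref{eq:sup} and \eqref{eq:energy}, inequality \eqref{eq:conc} applies to $\tilde F$ with $\alpha^2=18\Lambda^2Mqr$ and $\beta=\Lambda q$. By \eqref{eq:m},
\[
P\big(|\tilde F-E\tilde F|\ge\delta r/2\big)\le2\eta^r .
\]
By Lemma~\ref{lem:regular}, $F_u(\tau)$ is thus within $\delta r/2$ of $E\tilde F$ except with probability $6\eta^r$. The same is true of $F_u(\tau')$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:signal}}

Write $s=v^\star$. The triangle inequality gives
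\[
A(s)\le\max_{y\in B(s,r/K)}\tau(s,y)\le br/K\le\delta r .
\]

Let $u\in B(s,r/4)$. If a fastest path from $s$ reaches $y$ after $k\ge r/K$ edges, then
\[
ak\le b\max\{d(s,y),r/K\}\le2b\max\{d(u,y),r\}.
\]
So the fastest paths from $s$ are efficient for $(u,r)$. By Lemma~\ref{lem:hubs}(ii), at most a fraction $1/m\le1/2$ of the probes have a fastest path from $s$ that avoids $H(u)$. For these probes,
\[
\tau(s,x)-\tau(H(u),x)\ge-\tau(s,u)\ge-br .
\]
For every other probe, this difference is at least $\tau(s,H(u))$. That quantity is nonnegative, and on $\mathcal E(s,r/K)$ it is at least $a(d(s,u)-2r/K)$. Therefore
\[
A(u)\ge\frac a2\,d(s,u)-\frac{ar}{K}-\frac{br}{m}\ge\frac a2\,d(s,u)-\delta r .
\]
\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}(a)}

Write $s=v^\star$. By \eqref{eq:depth}, every probe used by the algorithm is at distance at least $R/6>\diam G_N$ from an infected node, so it is uninfected. Condition on the outbreak up to time $T$. The residual delays of the boundary edges, and the delays of the edges between uninfected nodes, are then independent exponentials with their original rates. We may therefore replace $\tau''(V(G_N),x)$ by $\tau(s,x)-T$ for all uninfected $x$ without changing the law of the output. This gives
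\begin{equation}\label{eq:Y}
Y(u)+T=A(u)+F_u(\tau)-F_u(\tau').
\end{equation}

\emph{One round.} For deterministic powers of four $r_0\le r<R$, let $\mathcal G(r,R)$ be the event that $\mathcal E(s,r/K)$ holds and that $|F_u(\tau)-F_u(\tau')|\le\delta r$ for all $u\in B(s,r/4)$. By Lemmas~\ref{lem:regular} and~\ref{lem:noise}, it fails with probability at most
\begin{equation}\label{eq:fail}
4\eta^{r/K}+12\Delta^r\eta^r\le16e^{-r/K}.
\end{equation}
Suppose that $\mathcal G(r,R)$ holds and that round $r$ starts with
\begin{equation}\label{eq:inv}
d(\hat v,s)\le r/8,\qquad|\hat T-T|\le4br .
\end{equation}
Then $s$ is a candidate, and all candidates lie in $B(s,r/4)$. By \eqref{eq:Y} and Lemma~\ref{lem:signal}, any minimizer $u$ satisfies
\[
\tfrac a2\,d(u,s)-2\delta r\le Y(u)+T\le Y(s)+T\le2\delta r .
\]
Hence $d(u,s)\le8\delta r/a=r/32$ and $|Y(u)+T|\le2\delta r$. The interval used to update $\hat T$ contains $T$, so the new value satisfies $|\hat T-T|\le2\delta r$. In particular, \eqref{eq:inv} holds at the next scale $r/4$.

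\emph{All rounds.} Let $L\ge r_0$ be a power of four, and assume $\mathcal E(s,L)$. Then
\[
T<b\max\{R,L\},
\]
since otherwise $B(s,R)$ would be infected and $\diam G_N\ge R$. Also $G_N\subseteq B(s,\max\{L,T/a\})$, so that $R\le256\max\{L,T/a\}$.

If $R\le L$, then $d(\hat v,s)\le L/32$, $T\le bL$ and $|\hat T|\le4bL/3$. The total error is at most $3bL$.

Otherwise $R\ge4L$. Then $T<bR$, so \eqref{eq:inv} holds in the first round. Moreover, with $R_*=\max\{L,T/b\}$, we have
\[
R_*\le R\le256\,(b/a)\,R_* .
\]
This deterministic interval contains a bounded number of powers of four. By \eqref{eq:fail}, except with probability $O(e^{-L/K})$, the event $\mathcal G(r,R')$ holds for all these powers $R'$ and all powers of four $r$ with $L\le r<R'$. In that case both errors are at most $L/32$ after round $r=L$. The later rounds move $\hat v$ by at most $L/24$ and $\hat T$ by at most $4bL/3$ in total. The total error is again at most $3bL$.

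Thus the total error exceeds $3bL$ with probability $O(e^{-L/K})$, uniformly in $s$, $T$ and the rates. Adjusting the constants gives the statement for all $L\ge0$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:loss}}

A star remains a star when $K$ is decreased. So there are an integer $K\ge2$ and pairs $(v,r)$, with $r$ arbitrarily large, such that $v$ has no $(3,r,K)$-star. All limits below are taken as $r\to\infty$ along such pairs. All constants depend only on $\Delta$ and $K$.

\emph{Step 1: the highway.} Let $D=B(v,r/K)$. Take a star at $v$, with parameters $r$ and $K$, that has as many tips as possible. Call its tips $q_1$ and $q_2$, where possibly $q_1=q_2$. By maximality, every node at distance $r$ from $v$ is joined to $q_1$ or $q_2$ by a walk of length at most $Kr$ that avoids $D$.

Let $\gamma_1$ be a shortest path from $v$ to $q_1$. Let $\gamma_2$ be a shortest path from $q_2$ to the set $\gamma_1$, ending at a node $z$. Their union $Q$ is a tree with at most $2r$ edges. For $x\in\gamma_1$ and $y\in\gamma_2$ we have $d(y,z)\le d(y,x)$. Hence distances in $Q$ satisfy
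\begin{equation}\label{eq:Q}
d_Q(x,y)\le3\,d(x,y)\quad\text{for all }x,y\in Q .
\end{equation}
Root $Q$ at $v$. The depth of a node is its $d_Q$-distance from $v$, and the depth of an edge is that of its deeper end.

Call an edge \emph{slow} if it has an end in $D$ and is not an edge of $Q$. Call all other edges \emph{fast}. In Steps 2 and 3 we ignore $Z$. We give the fast edges unit exponential delays. The slow edges get exponential delays of mean $\Lambda$ or, in the subdivided model, sums of $\Lambda$ unit exponentials. In both models \eqref{eq:tails} holds, and a sum $S_k$ of $k$ slow delays satisfies
\begin{equation}\label{eq:slow}
P(S_k\le t)\le\big(et/(\Lambda k)\big)^k .
\end{equation}
For a fast edge, define the rounded delay $\bar\tau_e=\lfloor\tau_e\rfloor+1$. Then $E\bar\tau_e\le2$ and $E\,e^{\bar\tau_e/2}\le4$. Put
\[
n=\Big\lfloor\frac{r}{500K\Delta^2}\Big\rfloor,\qquad\ell=\Big\lceil\frac r{2K}\Big\rceil .
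\]
Let $\gamma$ consist of the first $n$ edges of $\gamma_1$.

If $z$ has depth at least $2n$, the edges of $Q$ with depth in $(n,2n]$ form one path. Otherwise, the edges with depth in $(2n,3n]$ form two disjoint paths. In either case we call these paths the \emph{lanes}. Every node of $Q$ deeper than $3n$ lies below exactly one lane.

\emph{Step 2: forced edges.} A \emph{detour} is a path of slow edges with both ends in $Q$. It \emph{covers} the edges of the path in $Q$ between its ends. It is \emph{useful} if its delay is at most the total rounded delay of the edges that it covers. A lane edge is \emph{forced} if no useful detour covers it.

By \eqref{eq:Q}, a detour of length $k$ covers at most $3k$ edges. Since $Q$ has at most two nodes of each depth, at most $6k\Delta^k$ detours of length $k$ cover a given edge. Comparing both delays with $c_1k$ and using \eqref{eq:slow}, each of them is useful with probability at most
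\[
(64e^{-c_1/2})^k+(ec_1/\Lambda)^k .
\]
Choose $c_1$, and then $\Lambda$, so large that both bases are at most $1/(96\Delta)$. A given lane edge is then covered by a useful detour of length $k$ with probability at most $4^{-k}$.

Let $k_0=\lceil\log_2n\rceil$. Except with probability $2/n$, no lane edge is covered by a useful detour longer than $k_0$. The event that a lane edge $e$ is covered by no useful detour of length at most $k_0$ has probability at least $2/3$. It depends only on the edges within distance $4k_0$ of $e$. By \eqref{eq:Q}, the number of these events that occur in a lane has variance $O(n\log n)$. By Chebyshev's inequality, with probability tending to one,
\begin{itemize}
\item[(E1)] each lane has at least $n/2$ forced edges.
\end{itemize}

\emph{Step 3: further likely events.} For suitable $c_2$, $\Lambda$ and $c_3$, the following events also have probability tending to one.
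\begin{itemize}
\item[(E2)] Every $s\in\gamma$ is joined to every node at distance $r$ from $v$ by a path of fast edges in $B(v,(K+1)r)$ whose rounded delay is at most $c_2r$.
\item[(E3)] Every path of $\ell$ slow edges that starts in $Q$ has delay greater than $c_2r$.
\item[(E4)] The edges of $Q$ of depth at most $3n$ have total rounded delay at most $20n$. On every path of length $\ell$ that starts in $\gamma$, the edges outside the lanes have total delay greater than $20n$.
\item[(E5)] Every path of length at most $2r$ that starts in $\gamma$ has delay at most $T:=c_3r$.
\end{itemize}
For (E2), Step 1 provides paths of fast edges of length at most $(K+2)r$. The failure probability is at most
\[
(n+1)\,\Delta^{r+1}\,4^{(K+2)r}e^{-c_2r/2},
\]
which tends to zero for a large $c_2$ that does not depend on $\Lambda$. By \eqref{eq:slow}, (E3) fails with probability at most $(2r+1)(2e\Delta Kc_2/\Lambda)^\ell$. We now fix an integer $\Lambda\ge4e\Delta Kc_2$ that also meets the requirement of Step 2.

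The first part of (E4) concerns at most $6n$ edges and follows from the law of large numbers. In the second part, each path has at least $\ell-2n\ge\ell/2$ edges outside the lanes. By \eqref{eq:tails} and the choice of $n$, the failure probability is at most
\[
(n+1)\,\Delta^\ell\,(40en/\ell)^{\ell/2}\le(n+1)\,2^{-\ell/2}.
\]
Finally, (E5) fails with probability at most $(n+1)\Delta^{2r+1}4^re^{-c_3r/(2\Lambda)}$, which tends to zero for large $c_3$.

\emph{Step 4: prescribed rates.} The events (E1)--(E5) depend only on edges in $B(v,(K+1)r)$. We keep the delay laws of Step 1 on those edges of this ball that are not in $Z$, and we use the prescribed laws on $Z$. This is the extension asserted in the lemma. The labels ``slow'' and ``fast'' keep their meaning from Step 1.

On the ball, the new joint law has a density with respect to the old one. This density is a function of at most $|Z|$ delays, and it belongs to a finite family of integrable functions that does not depend on $r$. By uniform integrability, (E1)--(E5) still have probability tending to one. The rest of the proof allows either delay law on every remaining edge.

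\emph{Step 5: fastest paths use one lane.} Assume (E2)--(E4). Let $s\in\gamma$ and $d(v,x)\ge r$, and let $\pi$ be the fastest path from $s$ to $x$. We show that $\pi$ descends through all forced edges of one lane and uses no other forced edge.

Let $\pi_0$ be the part of $\pi$ up to its first node outside $D$. It ends no later than the first visit of $\pi$ to distance $r$ from $v$, so its delay is at most $c_2r$ by (E2). It has at least $\ell$ edges, so its delay exceeds $20n$ by (E4). But (E4) also gives $\tau(s,w)\le20n$ for every $w\in Q$ of depth at most $3n$. Hence $\pi$ uses no lane edge after $\pi_0$.

Every edge of $\pi_0$ is slow or belongs to $Q$. Let $w$ be the last node of $Q$ on $\pi_0$. If $w$ had depth at most $3n$, then the rest of $\pi_0$ would consist of at least $\ell$ slow edges, contrary to (E3). So $w$ lies below exactly one lane.

Between $s$ and $w$, the path $\pi$ consists of edges of $Q$ and detours. Each of these detours is a fastest path between its ends, so it is useful. Therefore, for a forced edge $e$, this part of $\pi$ can pass between the two components of $Q-e$ only along $e$, and it can do so only once. It thus uses exactly the forced edges that separate $s$ from $w$, in descending order. This proves the assertion.

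\emph{Step 6: smoothing.} Condition on all delays outside the lanes and on the integer parts of the lane delays. This determines the forced edges and the events (E1)--(E4). Suppose that these events hold. For large $r$, we can select the first $\lfloor n/3\rfloor$ forced edges outside $Z$ in each lane. Condition further on all randomness except the fractional parts of the selected delays. These fractional parts are independent, with density proportional to $e^{-t}$ on $[0,1)$. Let $U_i$ be their sum in lane $i$.

Delete the selected edges from $G$. In the remaining graph, let $g_i(s)$ be the passage time from $s$ to the upper end of the first selected edge of lane $i$. Let $h_i(x)$ be the sum of three terms: the passage times between consecutive selected edges of lane $i$, the passage time from the lower end of the last one to $x$, and the integer parts of the selected delays of lane $i$. The conditioning fixes $g_i$ and $h_i$. For $s\in\gamma$ and $d(v,x)\ge r$,
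\begin{equation}\label{eq:lanes}
\tau(s,x)=\min_i\{g_i(s)+U_i+h_i(x)\}.
\end{equation}
Indeed, each finite term is the delay of a walk from $s$ to $x$, and by Step 5 the delay of the fastest path is at least one of the terms.

The variables $U_i$ are independent. Each has a log-concave density and a variance of order $n$. A log-concave density is unimodal and is bounded by the reciprocal of its standard deviation. Hence shifting $U_i$ by $t$ changes its law by $O(|t|/\sqrt n)$ in total variation.

Now $|g_i(s)-g_i(v)|$ is at most the delay of $\gamma$ between $v$ and $s$, whose mean is at most $\Lambda\,d(v,s)$. By \eqref{eq:lanes}, we can couple the outbreaks from $s$ and from $v$ so that they share all the conditioned variables and, except with probability
\[
o(1)+O\big(d(v,s)/\sqrt n\big),
\]
have the same infection times at all nodes $x$ with $d(v,x)\ge r$.

If (E5) also holds for both outbreaks, then both have infected all of $B(v,r)$ by time $T$, and the snapshots agree. In the subdivided model, (E5) likewise infects the added nodes on all edges with an end in $B(v,r-1)$. The state of any other added node is determined by the infection times of the two ends of its edge and by conditioned variables. So the snapshots agree there too. Since $n$ and $T$ are both of order $r$, the lemma follows. \hfill$\blacksquare$

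\subsection{Proof of Theorem~\ref{thm:main}(b)}

Apply Lemma~\ref{lem:loss} repeatedly. At stage $j$, take $\epsilon=1/j$ and let $Z$ be the set of edges whose rates are already fixed. This gives a time $T_j\ge j$ and a shortest path starting at a node $v_j$. Give rate $1$ to the edges that are never fixed. The conclusions of all stages hold for this single assignment.

Fix an integer $J$. For large $j$, the path of stage $j$ contains nodes $s_1,\dots,s_J$ with $d(v_j,s_i)=i(2\lceil L_j\rceil+1)$. The balls $B(s_i,L_j)$ are disjoint. So when the source is $v_j$, one of them contains $\hat v_j$ with probability at most $1/J$. Since $d(v_j,s_i)=o(\sqrt{T_j})$, moving the source to the center $s_i$ of that ball changes this probability by $o(1)$. Hence the upper limit of the infimum in the theorem is at most $1/J$, and $J$ is arbitrary. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:trans}}

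Suppose that $G$ lies within a bounded distance of a bi-infinite shortest path through $v$. Then, among any three nodes at distance $r$ from $v$, two are a bounded distance apart. So $G$ is not everywhere starlike. The condition on two-armed stars is clearly necessary as well.

Conversely, assume both conditions. By transitivity and compactness, $G$ contains a bi-infinite shortest path $\gamma$. Given $K$ and a large $r$, put $g=\lfloor r/(2K)\rfloor$, $K'=20K$ and $h=2r/K'<g/2$. Take a node $w_1$ at distance $g$ from $\gamma$, and let $v$ be a nearest node of $\gamma$ to it. Let $w_2$ and $w_3$ be the two nodes of $\gamma$ at distance $g$ from $v$.

The three nodes $w_i$ are at distance $g$ from $v$ and at distance at least $g$ from each other. By the triangle inequality, a shortest path from $w_j$ to $v$ stays at distance at least $g/2$ from $w_i$ for $i\ne j$. A $(2,2r,K')$-star at $w_i$ has a tip $y_i$ that is not joined to $v$ by any walk of length at most $K'r$ avoiding $B(w_i,h)$. Hence the claim in the proof of Lemma~\ref{lem:arms} applies and gives a $(3,r,K)$-star at $v$. By transitivity, every node has one. \hfill$\blacksquare$

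\subsection{Proof of Corollary~\ref{cor:unit}}

The second statement follows from the subdivided form of Lemma~\ref{lem:loss} and the proof of Theorem~\ref{thm:main}(b), because subdivision does not decrease distances.

For the first, let $G'$ replace each edge by a path of length at most $\Lambda$. It suffices to show that $G'$ is everywhere starlike. Fix $K$, a large $r$ and a node $v'$ of $G'$. Let $v$ be an original node within distance $\Lambda$ of $v'$. Take a $(3,2r,8\Lambda K)$-star at $v$ in $G$, together with shortest paths to its tips. On the subdivision of the $i$-th path, choose a node $x_i$ at $G'$-distance $r$ from $v'$.

Suppose that a walk in $G'$ of length at most $Kr$ joins $x_i$ to $x_j$, $j\ne i$, and stays farther than $r/K$ from $v'$. Extend it outward along the two paths to the tips. Its original nodes form a walk in $G$ of length at most $(K+4)r$. They all have $G$-distance at least $r/(\Lambda K)-1$ from $v$, which exceeds the hub radius $r/(4\Lambda K)$. This is a contradiction, so $x_1,x_2,x_3$ form a $(3,r,K)$-star at $v'$. \hfill$\blacksquare$

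\subsection{Proof of Corollary~\ref{cor:ml}}

Choose the probe trees at the identity $o$ and translate them to the other nodes. Algorithm~\ref{alg:main} then commutes in law with translations, and we may take $v^\star=o$. For a snapshot $S$, put
\[
\mu_S(y)=\frac{P(S|y,T)}{\sum_wP(S|w,T)} .
\]
Let $f(S,y)\ge0$ be invariant under translations, and define
\[
\Phi(x,y)=\sum_SP(S|x,T)\,\mu_S(y)\,f(S,y).
\]
Since $\Phi(o,y)=\Phi(y^{-1},o)$, we have $\sum_y\Phi(o,y)=\sum_x\Phi(x,o)$. This is the mass-transport principle \cite{LP16}, and here it reads
\begin{equation}\label{eq:mtp}
E\sum_y\mu_S(y)f(S,y)=E\,f(S,o).
\end{equation}

Let $\epsilon(L)=Ce^{-cL}$ be the bound of Theorem~\ref{thm:main}(a). Apply \eqref{eq:mtp} with $f(S,y)=P(d(\hat v,y)>L\mid S)$. It shows that the expected $\mu_S$-mass outside $B(\hat v,L)$ is at most $\epsilon(L)$. So, for any $\ell\ge0$ and except with probability $2\epsilon(\ell)$, the ball $B(\hat v,\ell)$ has mass at least $1/2$. In that case
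\begin{equation}\label{eq:maxmass}
\mu_S(\hat v_{\rm ML})=\max_y\mu_S(y)\ge\tfrac12\Delta^{-\ell-1}.
\end{equation}
By Markov's inequality, the probability that \eqref{eq:maxmass} holds while $\hat v_{\rm ML}\notin B(\hat v,L)$ is at most $2\Delta^{\ell+1}\epsilon(L)$. Hence
\[
P\big(d(\hat v_{\rm ML},o)>2L\big)\le2\epsilon(\ell)+(1+2\Delta^{\ell+1})\,\epsilon(L).
\]
Taking $\ell=cL/(2\ln\Delta)$ gives the exponential tail.

Finally, \eqref{eq:mtp} with $f(S,y)=P(\hat v_{\rm ML}=y\mid S)$ gives $P(\hat v_{\rm ML}=o)=E\max_y\mu_S(y)$. By \eqref{eq:maxmass}, with a fixed $\ell$ such that $\epsilon(\ell)\le1/4$, this is bounded below uniformly in $T$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{SZ11} D.~Shah and T.~Zaman, ``Rumors in a network: Who's the culprit?'' \emph{IEEE Trans. Inf. Theory}, vol.~57, 2011.

\bibitem{SZ16} D.~Shah and T.~Zaman, ``Finding rumor sources on random trees,'' \emph{Oper. Res.}, vol.~64, 2016.

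\bibitem{SS16} S.~Spencer and R.~Srikant, ``Maximum likelihood rumor source detection in a star network,'' in \emph{Proc. IEEE ICASSP}, 2016.

\bibitem{KL17} J.~Khim and P.-L. Loh, ``Confidence sets for the source of a diffusion in regular trees,'' \emph{IEEE Trans. Netw. Sci. Eng.}, vol.~4, 2017.

\bibitem{DLX21} Q.~Dawkins, T.~Li, and H.~Xu, ``Diffusion source identification on networks with statistical confidence,'' in \emph{Proc. ICML}, 2021.

\bibitem{GKP26} R.~Goenka, P.~Keevash, and T.~Przyby{\l}owski, ``Source localisation in simple random walks,'' arXiv:2601.10624, 2026.

\bibitem{YT24} P.-D. Yu and C.~W. Tan, ``Unraveling the viral spread of misinformation: Maximum-likelihood estimation and starlike tree approximation in Markovian spreading models,'' arXiv:2403.14890, 2024.

\bibitem{Kes86} H.~Kesten, ``Aspects of first passage percolation,'' in \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIV}, Lecture Notes in Math., vol.~1180. Springer, 1986.

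\bibitem{BT17} I.~Benjamini and R.~Tessera, ``First passage percolation on a hyperbolic graph admits bi-infinite geodesics,'' \emph{Electron. Commun. Probab.}, vol.~22, 2017.

\bibitem{JQ25} S.~Jana and Y.~Qing, ``Sublinear Morse geodesics and first passage percolation,'' arXiv:2507.07859, 2025.

\bibitem{CS21} E.~Candellero and A.~Stauffer, ``Coexistence of competing first passage percolation on hyperbolic graphs,'' \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, vol.~57, 2021.

\bibitem{BM22} R.~Basu and M.~Mj, ``First passage percolation on hyperbolic groups,'' \emph{Adv. Math.}, vol.~408, 2022.

\bibitem{BKS03} I.~Benjamini, G.~Kalai, and O.~Schramm, ``First passage percolation has sublinear distance variance,'' \emph{Ann. Probab.}, vol.~31, 2003.

\bibitem{HM95} O.~H\"aggstr\"om and R.~Meester, ``Asymptotic shapes for stationary first passage percolation,'' \emph{Ann. Probab.}, vol.~23, 1995.

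\bibitem{DMS10} C.~Dru\c{t}u, S.~Mozes, and M.~Sapir, ``Divergence in lattices in semisimple Lie groups and graphs of groups,'' \emph{Trans. Amer. Math. Soc.}, vol.~362, 2010.

\bibitem{Sis16} A.~Sisto, ``Quasi-convexity of hyperbolically embedded subgroups,'' \emph{Math. Z.}, vol.~283, 2016.

\bibitem{Tal91} M.~Talagrand, ``A new isoperimetric inequality and the concentration of measure phenomenon,'' in \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Math., vol.~1469. Springer, 1991.

\bibitem{BL97} S.~Bobkov and M.~Ledoux, ``Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution,'' \emph{Probab. Theory Related Fields}, vol.~107, 1997.

\bibitem{LP16} R.~Lyons and Y.~Peres, \emph{Probability on Trees and Networks}. Cambridge Univ. Press, 2016.

\end{thebibliography}

\end{document}
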